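# The Exact Cost of Operator Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov acceleration with Operator Decomposition (NOD), due to Lee, Ryu, and Yun, splits a strongly monotone operator into a convex gradient and a monotone remainder. Its rate depends on the Lipschitz constant of the remainder. We determine how small the remainder can be made. The answer depends on the curl of the operator through one number $\gamma$, which we call the width. Among operators with a given Lipschitz curl and symmetrized Jacobian between $\mu I$ and $LI$, we compute the worst-case curvature of the best remainder exactly. As $L\to\infty$, the best guarantee for NOD is $O(\sqrt L)$ if $\gamma<\mu$, and is asymptotic to $L/\mu$ in the worst case if $\gamma\ge\mu$. We then prove, in every dimension, that
$$\gamma\le 106\,\sigma\log_2\Big(2+\frac{GH}{\sigma^2}\Big)$$
for an operator within uniform distance $G$ of a Lipschitz gradient, whose curl is bounded by $\sigma$ and is $H$-Lipschitz. The logarithm is sharp, and no linear decomposition rule achieves it.

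## 1 Introduction

Consider the equation $T(z)=0$ for a strongly monotone, Lipschitz operator $T\colon\mathbb R^d\to\mathbb R^d$. Split the Jacobian into its symmetric and skew parts,
$$DT=E_T+W_T,\qquad \mu I\preceq E_T\preceq LI .$$
We call $W_T$ the *curl* of $T$. It vanishes in minimization problems. For the saddle operator $T=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ of a minimax problem, it records the coupling $\nabla^2_{xy}\mathcal L$.

Asplund [1] proved that
$$T=\nabla\phi+S$$
for some convex $\phi$ and some monotone $S$ from which no nonconstant convex gradient can be removed. Lee, Ryu, and Yun [12] built their method NOD on this idea. If $\phi$ is $\nu$-strongly convex and $L_\phi$-smooth, and $S$ is monotone and $L_S$-Lipschitz, then NOD reaches accuracy $\epsilon$ in $O(\mathcal N\log(1/\epsilon))$ iterations [12, Corollary 4.3], where
$$\mathcal N=\sqrt{\frac{L_\phi}{\nu}+\frac{L_S^2}{\nu^2}}. \tag{1}$$
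Like other methods for such sums [5, 7, 14], NOD takes the splitting as given. The structure theory of the splitting [1, 4, 15] is qualitative. To our knowledge, the following question has not been studied.

> How small can $L_S$ be made, and when does a decomposition yield acceleration?

Subtracting a gradient preserves the curl, so $L_S\ge\|W_T\|_\infty$. Equality is attainable under bilinear coupling. For the example $x^2-y^2+\sin x\sin y$ of [12], however, the curl has norm $1$ and the remainder found there has $L_S=2$. The excess comes from curvature left in $S$.

In this work, we answer the question in two steps. Let the *width* $\gamma$ be the least value of $\|E_S\|_\infty$ among monotone operators $S$ with the given curl. This definition ignores the requirement that $T-S$ be a convex gradient. Theorem 3.1 gives the exact worst-case price of that requirement. If $\phi$ must be $(\mu-s)$-strongly convex, the least curvature of the remainder is, in the worst case,
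$$\Lambda(s)=\begin{cases}\gamma, & s\ge\gamma,\\[2pt] s+\big(1-\frac s\gamma\big)(L-\mu), & s<\gamma .\end{cases} \tag{2}$$
Consequently, the worst-case guarantee (1) is accelerated exactly when $\gamma<\mu$. It also follows that two Asplund decompositions of one operator can have remainders of arbitrarily different sizes.

Theorem 4.1 then bounds the width by the size of the curl times a logarithm, with a constant independent of the dimension. The potential is built by a nonlinear iteration. A multivariate form of the coupling $\sin x\sin y$ shows that both the logarithm and the nonlinearity are necessary.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_\infty$ for their essential suprema, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices. Inequalities between Jacobians hold almost everywhere.

### 2.1 Operators

All operators are globally Lipschitz maps of $\mathbb R^d$. Such an operator $T$ is monotone exactly when $E_T\succeq0$, and its Lipschitz constant satisfies
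$$\max\{\|E_T\|_\infty,\|W_T\|_\infty\}\le L_T\le\|E_T\|_\infty+\|W_T\|_\infty. \tag{3}$$
We write $S\sim T$ if $W_S=W_T$, or equivalently if $T-S$ is a gradient.

Operators with a common Lipschitz bound and $S(0)=0$ form a compact set under locally uniform convergence. Along a convergent sequence, their Jacobians converge weak-$*$ in $L^\infty$. In particular, the minima defined below are attained.

Denote the integral of $T$ along a segment by
$$c_T(z,z')=\int_0^1\langle T(z+t(z'-z)),z'-z\rangle\,dt .$$
If $W_T$ is continuous, then
$$T(z+h)-T(z)=\nabla_z\big[c_T(z,z+h)\big]+2\int_0^1W_T(z+th)h\,dt. \tag{4}$$
Also, for a polygon $D\subset\mathbb R^2$, the circulation of $T$ around the image of $\partial D$ under $(s,t)\mapsto z+sy+th$ equals
$$2\iint_D\langle W_T(z+sy+th)y,h\rangle\,ds\,dt. \tag{5}$$
For smooth $T$, these follow from differentiation under the integral and Green's theorem. The general case follows by mollification.

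### 2.2 Operator decompositions

A *$\nu$-decomposition* of $T$ is a representation $T=\nabla\phi+S$ with $\phi-\frac\nu2\|\cdot\|^2$ convex and $S$ monotone. Both components are automatically Lipschitz [12, Lemma A.1]. Thus the possible remainders are exactly the operators satisfying
$$S\sim T,\qquad 0\preceq E_S\preceq E_T-\nu I. \tag{6}$$
A monotone operator is *acyclic* if all its $0$-decompositions have affine $\phi$. An *Asplund decomposition* is one with an acyclic remainder. Every Lipschitz monotone operator on $\mathbb R^d$ has one [1; 12, Section 2.3].

**Definition 2.1.** The *width* of an operator $U$ is
$$\gamma(U)=\min\{\|E_S\|_\infty : S\sim U,\ E_S\succeq0\}.$$
If $E_T\succeq\nu I$, the *least remainder curvature* $\rho_\nu(T)$ is the minimum of $\|E_S\|_\infty$ subject to (6).

By (3), $\rho_\nu(T)$ determines the least $L_S$ up to an additive $\|W_T\|_\infty$. It is attained by an Asplund decomposition. Indeed, if $S$ is a minimizer and $S=\nabla k+S'$ is an Asplund decomposition, then $0\preceq E_{S'}\preceq E_S$, so $S'$ is also a minimizer.

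Adding multiples of the identity shows that
$$\gamma(U)=2\min\{\|E_S\|_\infty:S\sim U\}. \tag{7}$$
Hence the width is a seminorm that is unchanged by adding gradients or skew linear maps. It vanishes exactly when the curl is constant, because $E=E_S$ determines the second derivatives of $S$ through $\partial_j\partial_kS_i=\partial_kE_{ij}+\partial_jE_{ik}-\partial_iE_{jk}$.

## 3 Worst-case remainder

Fix $\mu>0$ and an operator $U$ whose curl is Lipschitz. Put $\gamma=\gamma(U)$ and
$$\mathcal T=\{T\sim U:\ \mu I\preceq E_T\preceq LI\}.$$
This class is nonempty exactly when $L\ge\mu+\gamma$, which we assume.

**Theorem 3.1.** *Let $\Lambda$ be given by (2). Every $T\in\mathcal T$ satisfies*
$$\rho_\nu(T)\le\Lambda(\mu-\nu)\qquad\text{for all }\nu\in[0,\mu].$$
*Conversely, for every $\delta>0$ there is a single $T\in\mathcal T$ such that*
$$\rho_\nu(T)\ge\Lambda(\mu-\nu)-\delta\qquad\text{for all }\nu\in[0,\mu].$$

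For the converse, we locate the places and directions in which every monotone remainder must have curvature. We then concentrate the curvature of $T$ there on thin layers, which forces the remainder to concentrate as well. Such layers, or laminates, are a standard tool for differential inclusions [6].

*Proof.* Write $s=\mu-\nu$ and $\ell=L-\mu$. Choose $S_0\sim U$ with $0\preceq E_{S_0}\preceq\gamma I$.

For the upper bound, let $t=0$ if $s\ge\gamma$ and $t=1-s/\gamma$ otherwise. Set
$$S=t(T-\mu\,\mathrm{id})+(1-t)S_0 .$$
Then $S\sim T$ and $0\preceq E_S\preceq(t\ell+(1-t)\gamma)I=\Lambda(s)I$. Since $(1-t)\gamma\le s$, we also have $E_S\preceq E_T-\mu I+sI$. Thus (6) holds.

For the converse, note that $\rho_\nu(T)\ge\gamma$ for every $T\in\mathcal T$. This settles the cases $s\ge\gamma$ and $\ell=\gamma$. We may therefore assume $0\le s<\gamma<\ell$. Fix $0<\varepsilon<(\ell-\gamma)/4$. The operator constructed below does not depend on $s$.

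*Step 1: a certificate for the width.* Let $\mathcal K$ be the compact convex set of operators $S\sim U$ with $S(0)=0$ and $0\preceq E_S\preceq LI$. Let $\mathcal M\subset L^1$ be the convex set of positive semidefinite matrix fields $M$ that are step functions on finitely many dyadic cubes and satisfy $\int\operatorname{tr}M=1$. By Lebesgue differentiation,
$$\sup_{M\in\mathcal M}\int\langle M,E_S\rangle=\|E_S\|_\infty\ge\gamma\qquad(S\in\mathcal K).$$
The pairing is affine and continuous in each argument, and $\mathcal K$ is compact. Sion's minimax theorem [16] therefore allows us to exchange $\min_{\mathcal K}$ and $\sup_{\mathcal M}$. We obtain one $M\in\mathcal M$ such that
$$\int\langle M,E_S\rangle\ge\gamma-\varepsilon\qquad\text{whenever }S\sim U,\ 0\preceq E_S\preceq LI. \tag{8}$$

*Step 2: smoothing with the curl fixed.* Let $X$ be uniform on the centered ball of radius $r$, and put
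$$\bar S(z)=\mathbb E\,S_0(z+X),\qquad S_1(z)=\bar S(z)-2\,\mathbb E\int_0^1W_U(z+tX)X\,dt .$$
By (4), $S_1\sim U$. The field $B=E_{\bar S}$ is continuous and satisfies $0\preceq B\preceq\gamma I$. Since $W_U$ is Lipschitz, $S_1-\bar S$ has Lipschitz constant $O(r)$. Choose $r$ so that $\|E_{S_1}-B\|_\infty\le\varepsilon/2$.

Subdivide the support of $M$ into finitely many cubes $Q$, so that on each of them $M$ equals a constant $M_Q$ and
$$\|E_{S_1}-B_Q\|\le\varepsilon$$
for a constant matrix $0\preceq B_Q\preceq\gamma I$. Diagonalize
$$|Q|\,M_Q=\sum_iw_{Q,i}\,e_ie_i^\top,$$
where the orthonormal basis $(e_i)$ depends on $Q$. The weights $w_{Q,i}$ are nonnegative and have total sum one. Define
$$\delta_{Q,i}=1-\langle B_Qe_i,e_i\rangle/\gamma\ge0.$$
Applying (8) to $S_1+\varepsilon\,\mathrm{id}$ gives
$$\sum_{Q,i}w_{Q,i}\,\delta_{Q,i}\le3\varepsilon/\gamma. \tag{9}$$

*Step 3: concentrating the curvature.* Put $\ell'=\ell-4\varepsilon>\gamma$. Let $a$ be the $1$-periodic function equal to $\ell'$ on $[0,\gamma/\ell')$ and to $0$ on $[\gamma/\ell',1)$. Its mean is $\gamma$, so there is a periodic $C^{1,1}$ function $h$ with $h''=a-\gamma$.

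Fix a cube $Q$. Set $N=(B_Q/\gamma)^{1/2}$ and $v_i=Ne_i$, so that $0\preceq N\preceq I$ and $B_Q=\gamma\sum_iv_iv_i^\top$. For a large integer $n$, let $a_i(z)=a(n\langle v_i,z\rangle)$ if $v_i\ne0$, and $a_i=0$ otherwise. The field
$$F_Q(z)=\sum_ia_i(z)\,v_iv_i^\top$$
satisfies $0\preceq F_Q\preceq\ell'I$. Wherever $a_i=0$, the inequality $(I-N)^2\preceq I-N^2$ gives
$$\langle F_Qe_i,e_i\rangle\le\ell\sum_{j\ne i}\langle e_j,Ne_i\rangle^2\le\ell\,\|(I-N)e_i\|^2\le\ell\,\delta_{Q,i}. \tag{10}$$

Choose a smooth cutoff $0\le\chi_Q\le1$, supported in the interior of $Q$ and equal to one on all but a fraction $\varepsilon/2$ of $Q$. The function
$$\psi_Q(z)=\chi_Q(z)\,n^{-2}\sum_ih(n\langle v_i,z\rangle)$$
has Hessian $\chi_Q(F_Q-B_Q)+O(1/n)$, uniformly in $z$. Define
$$T=S_1+(\mu+2\varepsilon)\,\mathrm{id}+\sum_Q\nabla\psi_Q .$$
For large $n$, on every cube $Q$,
$$\big\|E_T-(\mu+2\varepsilon)I-(1-\chi_Q)B_Q-\chi_QF_Q\big\|\le2\varepsilon. \tag{11}$$
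Outside the cubes, $\|E_T-(\mu+2\varepsilon)I-B\|\le\varepsilon/2$. Hence $T\in\mathcal T$. By periodic averaging, we may also take $n$ so large that each set
$$Z_{Q,i}=\{z\in Q:\chi_Q(z)\ne1\text{ or }a_i(z)\ne0\}$$
has measure at most $(\gamma/\ell'+\varepsilon)|Q|$.

*Step 4: bounding every remainder.* Let $S$ satisfy (6), and put $\rho=\|E_S\|_\infty\ge\gamma>s$. On $Z_{Q,i}$ we have $\langle E_Se_i,e_i\rangle\le\rho$. On the rest of $Q$, (6), (10), and (11) give
$$\langle E_Se_i,e_i\rangle\le s+4\varepsilon+\ell\,\delta_{Q,i}.$$
Inserting these bounds into (8) and using (9), we find
$$\gamma-\varepsilon\le s+(\rho-s)\Big(\frac\gamma{\ell'}+\varepsilon\Big)+4\varepsilon+\frac{3\varepsilon\ell}\gamma .$$
Therefore
$$\rho_\nu(T)\ge s+\frac{\gamma-s-5\varepsilon-3\varepsilon\ell/\gamma}{\gamma/\ell'+\varepsilon}.$$
As $\varepsilon\to0$, the right side tends to $\Lambda(s)$ uniformly for $s\in[0,\gamma)$. ∎

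Let $\mathcal N(T)$ be the infimum of (1) over all $\nu>0$ and all $\nu$-decompositions of $T$. Theorem 3.1 yields a sharp threshold for this quantity.

**Corollary 3.2.** *Let $\sigma=\|W_U\|_\infty$.*

*(i) If $\gamma<\mu$, every $T\in\mathcal T$ has an Asplund decomposition with*
$$\mathcal N\le\sqrt{\frac L{\mu-\gamma}}+\frac{\sigma+\gamma}{\mu-\gamma}.$$

*(ii) If $\gamma\ge\mu$, then*
$$\frac{L-\mu}\mu\le\sup_{T\in\mathcal T}\mathcal N(T)\le\frac{L+\sigma}\mu .$$

*Proof.* For (i), take $\nu=\mu-\gamma$ and an Asplund decomposition attaining $\rho_\nu(T)=\gamma$. Then $L_S\le\sigma+\gamma$ by (3), and $L_\phi\le L$ because $0\preceq\nabla^2\phi\preceq E_T$.

The upper bound in (ii) comes from the trivial potential $\phi=\frac\mu2\|\cdot\|^2$. For the lower bound, take $T$ from Theorem 3.1 with $\delta\le\mu$. Subtracting a nonnegative multiple of the identity can only increase $\rho_\nu(T)$. We may thus assume that $\mu$ is the best strong monotonicity constant of $T$, so that only $\nu\le\mu$ can occur. On $[0,\mu]$ the function $\Lambda$ is affine, with $\Lambda(0)=L-\mu$ and $\Lambda(\mu)\ge\mu\ge\delta$. Every $\nu$-decomposition therefore has
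$$L_S\ge\Lambda(\mu-\nu)-\delta\ge\frac\nu\mu(L-\mu-\delta).$$
Divide by $\nu$ and let $\delta\to0$. ∎

In [12, Section 2.3], a $\mu$-strongly convex potential is obtained from an Asplund decomposition of $T-\mu\,\mathrm{id}$. This is the case $s=0$, where $\Lambda(0)=L-\mu$ for *every* nonconstant Lipschitz curl, however small. Giving up a little strong convexity can remove almost all of this cost.

**Corollary 3.3.** *Let $0<2\delta<\min\{\mu,L-\mu\}$. There is an operator $T$ on $\mathbb R^2$ with $\mu I\preceq E_T\preceq LI$ such that:*

*(a) every Asplund decomposition of $T-\mu\,\mathrm{id}$ has $L_S\ge L-\mu-\delta$;*

*(b) some Asplund decomposition of $T$ has a $(\mu-2\delta)$-strongly convex potential and $L_S\le3\delta$.*

*Proof.* Let $U$ be the saddle operator of $\delta\sin x\sin y$. Its curl is nonconstant and $\|W_U\|_\infty=\|E_U\|_\infty=\delta$, so $0<\gamma\le2\delta$. Take $T$ from Theorem 3.1. The lower bound at $\nu=\mu$ gives (a). The upper bound at $\nu=\mu-2\delta$, together with (3), gives (b). ∎

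The remainders in (a) are also Asplund remainders of $T$. Thus Asplund decompositions are not unique up to constants. Uniqueness is asserted in passing in [15], but the theorem proved there does not use it.

## 4 Dimension-free bound

To apply Corollary 3.2, we need an estimate of the width. The next theorem gives one that involves neither the dimension nor $E_U$.

**Theorem 4.1.** *Let $G,\sigma,H>0$. Suppose that $\|U\|_\infty\le G$, that $\|W_U\|_\infty\le\sigma$, and that $W_U$ is $H$-Lipschitz. Then*
$$\gamma(U)\le106\,\sigma\log_2\Big(2+\frac{GH}{\sigma^2}\Big).$$

The proof adapts the alternating regularization of Lasry and Lions [11] (see also [3]) and the fact that convex envelopes preserve semiconcavity (see [9]). Those tools act on functions. We apply them to the segment integrals of $U$, which are increments of a function only up to circulation errors. Each round then halves the remaining error.

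A *test vector* is a finitely supported random vector in $\mathbb R^d$ with mean zero. For any $\psi\colon\mathbb R^d\to\mathbb R$, put
$$b_\psi(z,z')=c_U(z,z')+\psi(z')-\psi(z).$$
We say that $\psi$ has *upper type* $(K,g)$ if, for all $z$ and all test vectors $Y$,
$$\mathbb E\,b_\psi(z,z+Y)\le\frac K2\,\mathbb E\|Y\|^2+g\,\mathbb E\|Y\|.$$
It has *lower type* $(K,g)$ if the same inequality holds for $-b_\psi$. Finally, let
$$\omega(r)=\min\{2\sigma r,Hr^2\}.$$

**Lemma 4.2.** *Suppose that $\psi$ has upper type $(K,g)$ and lower type $(K',g')$, where $g>0$. Let $\kappa>0$ and $r=2g/\kappa$. Then there is a function $u$ with $0\le u\le g^2/(2\kappa)$ such that $\psi+u$ has upper type $(K+\kappa,\omega(r))$ and lower type $(K',g'+\omega(r))$.*

*Proof.* Write $b=b_\psi$. Call a test vector $X$ *short* if $\mathbb E\|X\|^2\le r^2$. For short $X$ and fixed $z,y$, we claim that
$$\big|\mathbb E[b(z,z+y)+b(z+y,z+y+X)-b(z,z+y+X)]\big|\le\omega(r)\|y\| \tag{12}$$
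and
$$\big|\mathbb E[b(z,z+y)+b(z+y,z+y+X)-b(z,z+X)-b(z+X,z+X+y)]\big|\le\omega(r)\|y\|. \tag{13}$$
In both expressions the values of $\psi$ cancel. By (5), each expectation equals
$$2\iint_D\mathbb E\langle W_U(z+sy+tX)y,X\rangle\,ds\,dt$$
for a polygon $D\subseteq[0,1]^2$. Its absolute value is at most $2\sigma r\|y\|$. Since $\mathbb EX=0$, we may also subtract $W_U(z+sy)$ from the matrix in the integrand, which gives the bound $Hr^2\|y\|$. This proves the claim.

Define
$$u(z)=\sup_X\ \mathbb E\Big[b(z,z+X)-\frac{K+\kappa}2\|X\|^2\Big],$$
where $X$ ranges over all test vectors. The choice $X=0$ has value zero. If $\mathbb E\|X\|^2=t^2$ with $t\ge0$, the value is at most $gt-\kappa t^2/2$. Hence $0\le u\le g^2/(2\kappa)$, and the supremum is unchanged when restricted to short $X$.

Fix $z$, a test vector $Y$, and $\varepsilon>0$. For the upper type, choose $X$ so that, conditionally on $Y=y$, it is a short $\varepsilon$-maximizer for $u(z+y)$. Then $Y+X$ is a test vector, and $\mathbb E\|Y+X\|^2=\mathbb E\|Y\|^2+\mathbb E\|X\|^2$. By (12),
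$$\begin{aligned}
\mathbb E[b(z,z+Y)+u(z+Y)]
&\le\mathbb E\Big[b(z,z+Y+X)-\frac{K+\kappa}2\|X\|^2\Big]+\omega(r)\,\mathbb E\|Y\|+\varepsilon\\
&\le u(z)+\frac{K+\kappa}2\,\mathbb E\|Y\|^2+\omega(r)\,\mathbb E\|Y\|+\varepsilon .
\end{aligned}$$

For the lower type, let $X$ instead be a short $\varepsilon$-maximizer for $u(z)$, independent of $Y$. Use the same $X$ as a competitor for each $u(z+y)$. The quadratic penalties cancel, and (13) gives
$$\begin{aligned}
\mathbb E[b(z,z+Y)+u(z+Y)-u(z)]
&\ge\mathbb E[b(z,z+Y)+b(z+Y,z+Y+X)-b(z,z+X)]-\varepsilon\\
&\ge\mathbb E\,b(z+X,z+X+Y)-\omega(r)\,\mathbb E\|Y\|-\varepsilon\\
&\ge-\frac{K'}2\,\mathbb E\|Y\|^2-(g'+\omega(r))\,\mathbb E\|Y\|-\varepsilon .
\end{aligned}$$
Let $\varepsilon\to0$ in both estimates. ∎

*Proof of Theorem 4.1.* Suppose that $\psi$ has upper and lower type $(K,g)$. Choose
$$\kappa=\min\{24\sigma,\,6\sqrt{Hg}\},\qquad\text{so that}\qquad\omega(3g/\kappa)\le g/4.$$
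Lemma 4.2 produces a function of upper type $(K+\kappa,g/4)$ and lower type $(K,5g/4)$. Negating both $U$ and the function exchanges the two types. A second application in this form has $r\le3g/\kappa$, and produces lower type $(K+\kappa,g/4)$ and upper type $(K+\kappa,g/2)$. One round therefore changes $\psi$ by at most $g^2/\kappa$ uniformly, and yields both types $(K+\kappa,g/2)$.

The function $\psi_0=0$ has both types $(0,G)$. Iterate with $g_j=2^{-j}G$ and $\kappa_j=\min\{24\sigma,6\sqrt{Hg_j}\}$. Since $\sum_jg_j^2/\kappa_j<\infty$, the resulting functions converge uniformly to some $\psi$, and
$$|\mathbb E\,b_\psi(z,z+Y)|\le\frac K2\,\mathbb E\|Y\|^2,\qquad K=\sum_{j\ge0}\kappa_j, \tag{14}$$
for all $z$ and all test vectors $Y$. Let $R=GH/\sigma^2$ and $n=\lfloor\log_2(2+R)\rfloor\ge1$. Since $2^n\ge R/2$,
$$K\le24\sigma n+\frac{6\sqrt2\,\sigma}{1-2^{-1/2}}\le53\,\sigma\log_2(2+R).$$

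Fix $z$ and a unit vector $e$, and set $f(t)=\psi(z+te)+c_U(z,z+te)$. Then $b_\psi(z+te,z+t'e)=f(t')-f(t)$. Two-point test vectors in (14) show that both functions $\frac K2t^2\pm f(t)$ are convex.

The function $t\mapsto c_U(z,z+te)$ has an $L_U$-Lipschitz derivative. Hence both functions $\frac{K+L_U}2\|\cdot\|^2\pm\psi$ are convex, which implies that $\psi$ has a Lipschitz gradient. Set $S=U+\nabla\psi$. The derivative $f'(t)=\langle S(z+te),e\rangle$ is $K$-Lipschitz on every line, so $\|E_S\|_\infty\le K$. By (7), $\gamma(U)\le2K$. ∎

Since gradients and skew linear maps do not affect the width, Corollary 3.2(i) now gives the following.

**Corollary 4.3.** *Let $T(z)=\nabla f(z)+Jz+U(z)$ satisfy $\mu I\preceq E_T\preceq LI$, where $J$ is skew and $U$ is as in Theorem 4.1. If*
$$212\,\sigma\log_2\big(2+GH/\sigma^2\big)\le\mu,$$
*then $T$ has an Asplund decomposition with*
$$\mathcal N=O\Big(\sqrt{\frac L\mu}+\frac{\|W_T\|_\infty}\mu\Big),$$
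*where the constant is universal.*

This applies to $\mathcal L=g(x)-h(y)+x^\top My+q(x,y)$, with $U$ the saddle operator of $q$. The rate has the order of the lower bound for bilinear coupling [17]. No smallness of $\nabla^2_{xx}q$ or $\nabla^2_{yy}q$ is required.

### 4.1 Sine coupling case

For $A\in\mathbb R^{m\times m}$, let $U_A$ be the saddle operator on $\mathbb R^{2m}$ of
$$q_A(x,y)=\sum_{i,j}A_{ij}\sin x_i\sin y_j .$$
Its curl has off-diagonal block $\operatorname{diag}(\cos x)\,A\operatorname{diag}(\cos y)$. If $\|A\|\le1$, Theorem 4.1 applies with $G=\sqrt{2m}$, $\sigma=1$, and $H=\sqrt2$. Thus
$$\gamma(U_A)\le106\log_2(2+2\sqrt m). \tag{15}$$
The matching lower bound rests on the classical logarithmic growth of triangular truncation on the Hilbert matrix [10].

**Theorem 4.4.** *Let $\tau(A)=\sum_{j<i}A_{ij}-\sum_{j\ge i}A_{ij}$. Then*
$$\gamma(U_A)\ge\frac{8\,|\tau(A)|}{\pi^2m}.$$
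*In particular, there is a matrix with $\|A\|\le1$ and $\gamma(U_A)\ge\frac14\ln m$.*

*Proof.* Translate all coordinates by $\pi/2$, so that the sines become cosines. Consider the following closed path with $4m$ edges. Starting at the origin, raise the coordinates from $0$ to $\pi$ one at a time, in the order $x_1,y_1,\dots,x_m,y_m$. Then lower them to $0$ in the same order.

Each of the two moves of $x_i$ changes $q_A$ by $2\sum_{j<i}A_{ij}-2\sum_{j\ge i}A_{ij}$, where the sums run over $j$. The $x$-moves therefore change $q_A$ by $4\tau(A)$ in total. Since the path is closed, the $y$-moves change it by $-4\tau(A)$. The circulation of $U_A$ is the difference, $8\tau(A)$. As $q_A$ is even in every coordinate, each of the $2^{2m}$ images of the path under coordinate sign changes has the same circulation.

By (7), choose $S\sim U_A$ with $\|E_S\|_\infty=\gamma/2$, where $\gamma=\gamma(U_A)$. It has the same circulations as $U_A$. Fix an edge of the path, parallel to a coordinate vector $e_k$, and pair its images by flipping the $k$th sign. Each pair contributes
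$$\pm\int_0^\pi\langle S(p+te_k)-S(p-te_k),e_k\rangle\,dt$$
for some point $p$. This has absolute value at most $\gamma\pi^2/2$. Averaging over all sign changes and summing over the edges gives
$$8|\tau(A)|\le4m\cdot\gamma\pi^2/4 .$$

Now take $A_{ij}=1/(\pi(i-j))$ for $i\ne j$, and $A_{ii}=0$. This is a section of a Toeplitz operator whose symbol has modulus $|1-t/\pi|\le1$ on $(0,2\pi)$, so $\|A\|\le1$. Moreover,
$$\tau(A)=\frac2\pi\sum_{k=1}^m\frac{m-k}k=\frac{2m}\pi\sum_{k=2}^m\frac1k\ge\frac m\pi\ln m .$$
Since $8/\pi^3>1/4$, the claim follows. ∎

Given any $G,\sigma,H$ with $R=GH/\sigma^2\ge3$, take $m=\lfloor R^2/4\rfloor$ and rescale the argument and value of $U_A$. The result satisfies the hypotheses of Theorem 4.1 and has width at least $\frac\sigma4\ln m$. The largest possible width over all dimensions is therefore $\Theta(\sigma\log R)$.

The next result, proved in Appendix A, shows that no linear rule achieves (15). The Helmholtz projection is one such rule.

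**Theorem 4.5.** *Suppose that $A\mapsto S_A$ is linear and $S_A\sim U_A$ for all $A\in\mathbb R^{m\times m}$. Then*
$$\max_{\|A\|\le1}\|E_{S_A}\|_\infty\ge\sqrt m/4 .$$

Separable potentials $\phi_1(x)+\phi_2(y)$, as used in [7, 14] and in the examples of [12], suffer a similar loss.

**Example 4.6.** Let $m$ be a large power of two, and let $A$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Put
$$\mu=212\log_2(2+2\sqrt m),\qquad\kappa=2\sqrt m/\mu .$$
Choose $h$ with $h''(t)=\mu+\sqrt m\,|\sin t|$, and set
$$\mathcal L(x,y)=\sum_ih(x_i)-\sum_jh(y_j)+\mu\sqrt\kappa\,\langle x,y\rangle+q_A(x,y).$$
Its saddle operator satisfies $\mu I\preceq E_T\preceq\mu(1+\kappa)I$, and $E_T(0)=\mu I$. Corollary 4.3 gives an Asplund decomposition with $\mathcal N=O(\sqrt\kappa)$.

For a separable potential, the $(x_1,x_1)$ entry of $E_S$ is a function of $x$ minus $\sin x_1\sum_jA_{1j}\sin y_j$. This entry is nonnegative and oscillates by $2\sqrt m\,|\sin x_1|$ as $y$ varies. Hence $L_S\ge2\sqrt m$, and every separable decomposition has $\mathcal N\ge\kappa$.

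### 4.2 Oracle models and earlier estimates

Our iteration bounds use the decomposed oracles of [12]. We do not claim that the potentials constructed here are cheap to evaluate from $T$. For ordinary gradient oracles, Podlipnova et al. [14] determined the optimal complexity of minimax problems with general coupling. Their bound has order $\kappa^{3/4}$ for the parameters of Example 4.6.

Corollary 3.2(ii) limits the guarantee (1) over all decompositions. It is not an oracle lower bound. Its extremal operators have the prescribed curl, but need not be saddle operators.

In fixed dimension, logarithmic estimates like Theorem 4.1 are classical for the Helmholtz projection, as in the work of Beale, Kato, and Majda [2]. By Theorem 4.5, their constants must grow polynomially with the dimension. It is also known that a bounded curl need not be the curl of any Lipschitz field, even in the plane [13]. For the related $L^1$ inequality for planar trigonometric polynomials of degree $n$, Kazaniecki and Wojciechowski [8] place the best constant between the orders $\sqrt{\log n}$ and $\log n$. Theorem 4.4 obtains the full logarithm by letting the dimension grow, and makes no claim of sharpness in a fixed dimension.

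## 5 Conclusion

The width of the curl determines the exact worst-case curvature of the best monotone remainder. For every Lipschitz curl, the resulting guarantee for NOD has a sharp threshold at $\gamma=\mu$. Below it, a suitable Asplund decomposition gives acceleration. At or above it, the trivial quadratic potential is asymptotically optimal in the worst case. The width itself obeys a sharp logarithmic bound that is uniform in the dimension.

Acyclicity alone does not make a decomposition good, and good potentials may have to be nonseparable and to depend nonlinearly on the operator. Two questions remain: how efficiently such potentials can be evaluated, and what replaces (2) when the worst case is restricted to saddle operators.

## References

[1] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18:1–9, 1970.

[2] J. T. Beale, T. Kato, and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. *Comm. Math. Phys.* 94:61–66, 1984.

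[3] P. Bernard. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Sem. Mat. Univ. Padova* 124:221–229, 2010.

[4] J. Borwein and H. Wiersma. Asplund decomposition of monotone operators. *SIAM J. Optim.* 18:946–960, 2007.

[5] Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.* 165:113–149, 2017.

[6] B. Dacorogna and P. Marcellini. *Implicit Partial Differential Equations.* Birkhäuser, 1999.

[7] Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

[8] K. Kazaniecki and M. Wojciechowski. On Bernstein type quantitative estimates for Ornstein non-inequalities. arXiv:2206.13666.

[9] B. Kirchheim and J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris Sér. I* 333:725–728, 2001.

[10] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

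[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55:257–266, 1986.

[12] J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105.

[13] C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8:304–314, 1998.

[14] I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

[15] H. Shugart. Acyclic monotone operators are not closed under addition. arXiv:2604.22570.

[16] M. Sion. On general minimax theorems. *Pacific J. Math.* 8:171–176, 1958.

[17] J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.* 194, 2022.

## A Proof of Theorem 4.5

Let $k$ denote the maximum in the statement. For the matrix unit $A=e_ie_j^\top$, let $\alpha_{ij}$ and $\beta_{ij}$ be the $(x_i,x_i)$ and $(y_j,y_j)$ entries of $E_{S_A}$.

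A matrix with a single nonzero row, whose entries are $\pm m^{-1/2}$, has norm one. Using linearity and all choices of signs, we get $\sum_j|\alpha_{ij}|\le k\sqrt m$ almost everywhere, for each $i$. Single columns give $\sum_i|\beta_{ij}|\le k\sqrt m$ in the same way. Thus
$$\sum_{i,j}|\alpha_{ij}-\beta_{ij}|\le2km^{3/2}. \tag{16}$$

Fix $i,j$ and write $S_A=U_A+\nabla\psi$ for $A=e_ie_j^\top$. The Hessian of $\psi$ is bounded, and
$$\alpha_{ij}-\beta_{ij}=-2\sin x_i\sin y_j+\partial_{x_i}^2\psi-\partial_{y_j}^2\psi .$$
Let $\chi$ be a smooth, compactly supported probability density on $\mathbb R^{2m}$. Put $\chi_r=r^{-2m}\chi(\cdot/r)$ and $\zeta_r=\chi_r\sin x_i\sin y_j$. Integration by parts gives
$$\int\partial_{y_j}^2\zeta_r\ \partial_{x_i}^2\psi=\int\partial_{x_i}^2\zeta_r\ \partial_{y_j}^2\psi .$$
As $r\to\infty$, both second derivatives of $\zeta_r$ equal $-\zeta_r+O(1/r)$ in $L^1$. Hence $\int\zeta_r(\partial_{x_i}^2\psi-\partial_{y_j}^2\psi)\to0$. Since $\int\chi_r\sin^2x_i\sin^2y_j\to\frac14$, we obtain
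$$\int\zeta_r(\alpha_{ij}-\beta_{ij})\to-\tfrac12 .$$
As $|\zeta_r|\le\chi_r$, it follows that $\liminf_{r\to\infty}\int\chi_r|\alpha_{ij}-\beta_{ij}|\ge\frac12$. Summing over $i,j$ and using (16) gives $m^2/2\le2km^{3/2}$, that is, $k\ge\sqrt m/4$. ∎
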